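\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,url}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title[Two-Choice Incentives with Long Trips]{Two-Choice Incentives in Homogeneous Bike-Sharing Systems with Long Trips: How the Trip-Time Distribution Sets the Capacity Needed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sending each user of a bike-sharing system to the emptier of two random stations makes empty and full stations exponentially rare in the station capacity $K$, if the stations are compared at the end of the trip. We study the homogeneous model in which they are compared at departure. Let $\tau$ be the mean trip time, in units of the mean time between two users at a station. We prove that the capacity needed grows as a power of $\tau$ whose exponent depends on the trip-time distribution. With exponential trips and $K/2+\tau$ bikes per station, the mean-field model has an equilibrium whose proportion of empty or full stations is at most $\exp(-c\min(K,K^2/\tau))$ once $K\ge C\sqrt{\tau\log\tau}$. Suppose instead that a trip lasts a fixed positive fraction of $\tau$ plus a phase-type time. Then, for fixed $\eta>0$, large $\tau$ and $\sqrt\tau\le K\le\tau^{1-\eta}$, every equilibrium is worse than the system without incentive, by a power of $\tau$. Such distributions are dense. For constant trips the mean-field threshold is exactly of order $\tau$, and the lower bound also holds in the finite system with $N\ge\tau$ stations. Finally, when the capacity constraints are removed, the mean difference between two stations is of order $\sqrt\tau$ for exponential trips (any $N\ge2$) and of order $\tau$ for constant trips ($N\ge\tau$).
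\end{abstract}

\maketitle

\section{Introduction}

A bike-sharing system can fail a user in two ways: her station of departure may be empty, and her destination may be full. Such stations are called \emph{problematic}. They appear even in a perfectly homogeneous city, because the loads of the stations fluctuate. Fricker and Gast \cite{FG} quantified this effect in a mean-field model with stations of capacity $K$. With the best fleet size, the proportion of problematic stations is $2/(K+1)$. If each user returns her bike to the emptier of two random stations, it falls to $O(\sqrt K\,2^{-K/2})$ at equilibrium. Heterogeneous versions of these two models are treated in \cite{FT} and \cite{FS}.

That analysis compares the two stations at the moment when the bike is returned. A rider who plans her route compares them before she leaves, and her information is one trip old when she arrives. Fricker and Gast simulated this variant with four trip-time distributions \cite[Section 6.2.2]{FG}. They found that long trips erode the gain, that the incentive can become worse than none, and that the effect varies with the distribution. They left the analysis open. It is the question addressed here: how large must the stations be for the incentive to survive the trip?

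Stale information is a familiar difficulty in load balancing \cite{Lip}. Mitzenmacher \cite{Mit} described the herding that it causes, and observed numerically that constant and exponential delays with the same mean behave very differently. For $N$ bins whose loads are refreshed once every $\tau N$ allocations, Los and Sauerwald proved that two choices give a gap of order $\tau$ when $\log N\le\tau\le N^2$ \cite{LS1}, and that a gentler rule does better \cite{LS3}. They also gave upper bounds for adversarial delays \cite{LS2}. In the batched model all the decisions of a batch read the same frozen loads, which is not the case with travel times. Fluid models of queues with delayed information have been studied through their linear stability, with constant and moving-average delays in \cite{PRW} and with Erlang travel times in \cite{AP}. Rules designed to avoid the oscillations are analyzed in \cite{AL,HYY}. To our knowledge, the order of the stationary fluctuations of the plain two-choice rule under long travel times was not known, even for exponential or constant ones.

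Linear stability does not settle the matter. The strength of the feedback depends on the spread of the loads, which is the unknown. Moreover, the noiseless equation $\dot x(t)=-\sgn x(t-\tau)$ has periodic solutions of arbitrarily small amplitude. A lower bound must therefore show that the noise excludes every small oscillation.
\smallskip

\textbf{Contributions} -- Users arrive at rate one at each station, and a trip lasts $\tau S$, where $S$ has mean one. Without incentive, the equilibrium does not depend on the law of $S$. We show that, with the incentive, this law changes the exponent of $\tau$ in the capacity that is needed.

The first three results concern mean-field equilibria, as does the two-choice theorem of \cite{FG}. With $K/2+\tau$ bikes per station, a capacity $K\ge C\tau$ preserves the exponential gain for every distribution (Theorem~\ref{th:large}). For exponential trips and the same fleet, much less is enough. If $K\ge C\sqrt{\tau\log\tau}$, there is an equilibrium whose proportion of problematic stations is at most $\exp(-c\min(K,K^2/\tau))$. This threshold is sharp up to the logarithm (Theorem~\ref{th:exp}).

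This favorable behavior disappears under arbitrarily small changes of the distribution. Let $S$ be a positive constant plus a phase-type variable, and let $\eta>0$. For large $\tau$, $K\le\tau^{1-\eta}$ and any fleet size, every equilibrium has a proportion of problematic stations at least $\tau^{-1/2+\kappa}$, for some $\kappa>0$ (Theorem~\ref{th:fixed}). Thus, throughout the range $\tau^{1/2+\eta}\le K\le\tau^{1-\eta}$, making one percent of the mean trip time deterministic turns a superpolynomial gain into a loss.

The last two results hold for finitely many stations. For constant trips, $C\le K\le\tau/C$ and $N\ge\tau$, the proportion of problematic stations is at least $c\min(K^{-2/3},\tau/K^2)$, which exceeds $2/(K+1)$ (Theorem~\ref{th:const}). Without capacity constraints, we determine the order of the mean difference between two stations for two classes of distributions (Theorem~\ref{th:free}). It is $\sqrt\tau$, uniformly in $N\ge2$, for phase-type densities that are positive definite in a strict sense, including the exponential. It is $\tau$, for $N\ge\tau$, when $S$ is symmetric about its mean and bounded away from zero.
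\smallskip

\textbf{Organization of the Paper} -- The model is defined in Section~\ref{sec:model}. Section~\ref{sec:gain} contains the cases in which the gain survives. Trips with a fixed part are treated in Section~\ref{sec:fixed}, constant trips in Section~\ref{sec:const}, and the system without capacity constraints in Section~\ref{sec:free}. Section~\ref{sec:conclusion} collects the results and the remaining questions.

\section{System Model and Mean-Field Equilibria}
\label{sec:model}

\subsection{Main Notation List}~

\begin{tabular}{@{}p{1.2cm}p{10.8cm}@{}}
$N$, $K$ & Number of stations and capacity of each station.\\
$s$ & Fleet size divided by $N$.\\
$\tau S$ & Duration of a trip. The variable $S>0$ has law $G$ and mean one.\\
$X_i$, $Z_i$ & Bikes docked at station $i$ (its load), and riders heading to it.\\
$W_i$ & Centered rank of station $i$.\\
$D$, $\Delta$ & The difference $X_1-X_2$ and the mean imbalance $\E|D|$.\\
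$p$ & Stationary proportion of problematic stations.
\end{tabular}
\smallskip

In the notation of \cite{FG}, $\tau=\lambda/\mu$. We assume $\tau\ge2$. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

\subsection{Two-Choice Model with Delays}

There are $N$ stations and $\lfloor sN\rfloor$ bikes. Users arrive at station $i$ according to a Poisson process $U_i$ of rate one. A user who finds no bike is \emph{lost}. Otherwise she draws two stations independently and uniformly, selects the one with fewer bikes (the first one in case of a tie), takes a bike and rides there. We call this a \emph{guided} trip. If her destination is full when she arrives, she is \emph{rejected} and starts a \emph{redirected} trip to a uniform station, and so on until she docks. All trip times are independent copies of $\tau S$. A \emph{failure} is a lost user or a rejection. This is the model simulated in \cite[Section 6.2.2]{FG}.

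A guided trip goes to station $i$ with probability $(1-W_i)/N$, where
\[
W_i=\frac1N\sum_{j=1}^N\sgn(X_i-X_j).
\]
In a stationary regime we relabel the stations at random, so that they are exchangeable. The performance metric is $p=\Pb(X_1\in\{0,K\})$.

\subsection{Mean-Field Equilibria}
\label{sec:mf}

In the mean-field model, one station evolves in a fixed environment. The environment consists of a law $y$ on $\{0,\dots,K\}$ for the other stations and a rate $\beta\ge0$ of redirected trips per station. Set
\[
\alpha=1-y_0,\qquad w(k)=\sum_l\sgn(k-l)\,y_l,\qquad r(k)=\alpha(1-w(k))+\beta .
\]
Trips toward the station start at rate $r(X)$, and users arrive at rate one. The function $r$ is nonincreasing. To construct the station, take a unit Poisson process of \emph{candidates} $(t,\theta)\in\mathbb R\times\mathbb R_+$, each with its own trip time. A candidate starts a trip at time $t$ if $\theta\le r(X(t-))$. In particular, the number $Z$ of riders is dominated by a Poisson variable of mean $\tau\max r$.

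The past almost surely contains an interval in which no candidate with $\theta\le3+\beta$ is on the road and $K$ users arrive. At its end $X=Z=0$, whatever happened before. Hence the station has a unique stationary regime. The law of $X$ is continuous in $(y,\beta,\tau)$, since a small change of these parameters leaves the finitely many events after such an interval unchanged and in the same order, with high probability.

The pair $(y,\beta)$ is an \emph{equilibrium} if $X$ has law $y$ and $\E X+\E Z=s$. Then $p=y_0+y_K$, and $\Delta$ is computed with two independent copies of the station. Without incentive, $w$ is replaced by zero. For $s=K/2+\tau$ and any $G$, the equilibrium then has $r\equiv1$, $y$ uniform and $p=2/(K+1)$. This is our benchmark.

We use the Mecke formula \cite[Theorem 4.1]{LP} several times. For a Poisson process $\Pi$ of intensity $\nu$, it states that $\E\sum_{x\in\Pi}f(x,\Pi)=\int\E f(x,\Pi+\delta_x)\,\nu(dx)$.

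Suppose that $X$ has law $y$. Since $\E w(X)=0$, trips start at mean rate $\alpha+\beta$, and $\E Z=\tau(\alpha+\beta)$. Bikes leave at rate $\alpha$, so rejections occur at rate $\beta$ and failures at rate
\[
\eps=y_0+\beta .
\]
An added candidate does not affect $X$ before her trip ends. The Mecke formula therefore gives
\begin{equation}\label{eq:beta}
\beta=\int\E\big[r(X(0))\ind{X(\tau t)=K}\big]\,G(dt)\le(2+\beta)\,y_K .
\end{equation}

Equilibria exist for every $s>0$. Fix $\bar\beta>s/\tau$. Let $\Psi$ map $(y,\beta)$ to the law of $X$ and to the projection on $[0,\bar\beta]$ of $\beta+s-\E X-\E Z$. This map is continuous and has a fixed point by Brouwer's theorem. At a fixed point, $\beta=\bar\beta$ is impossible, because it gives $\E Z>s$. If $\beta=0$, there are no rejections, so $r(0)=0$ and $X=Z=0$, and then $\Psi$ increases $\beta$. Thus $0<\beta<\bar\beta$, and every fixed point is an equilibrium.

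\section{When the Exponential Gain Survives}
\label{sec:gain}

In this section $s=K/2+\tau$, so that $\E X=K/2+\tau(y_0-\beta)$ at equilibrium. If $\beta>y_0$, then $y_K\le1/2$ and \eqref{eq:beta} gives $\beta\le2$. Hence, in all cases,
\begin{equation}\label{eq:apriori}
\beta\le2,\qquad r\le4,\qquad\eps\le4p .
\end{equation}
Write $u=1-r=\alpha w+y_0-\beta$ and $x=X-K/2$. Then $-3\le u\le1$ and
\begin{equation}\label{eq:ux}
\E[u(X)\,x]=\alpha\Delta/2+\tau(y_0-\beta)^2\ge\alpha\Delta/2 .
\end{equation}

\subsection{Large Stations: Steady-State Analysis}

\begin{theorem}\label{th:large}
There is a constant $C_1$ such that, for every trip-time distribution, if $s=K/2+\tau$ and $K\ge C_1\tau$, then every equilibrium satisfies $p\le e^{-cK}$.
\end{theorem}

\begin{proof}
Let $P=X+Z$. It increases by one at rate $r(X)$. It decreases by one at rate $\ind{X>0}$, and also at each rejection, just before which $P\ge K+1$. The jumps of $(P-K/2)^2$ have mean zero, so
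\[
0\le-2\E[u(X)(x+Z)]+2\E[(x+Z)\ind{X=0}]+5-K\beta .
\]
With \eqref{eq:ux} and $\E Z\le4\tau$, this gives $\alpha\Delta+K\eps\le C\tau$. Also $\E|x|\le\Delta+\tau\eps$. If $C_1$ is large, $\eps$ and $\E|x|/K$ are small. Markov's inequality then gives $r(k)\le1/2$ for $k\ge0.6K$ and $r(k)\ge3/2$ for $k\le0.4K$. Moreover, $\zeta:=\Pb(Z>K/10)\le e^{-cK}$.

We now balance the upward and downward jumps of $P$. For $n\ge0.7K$,
\[
\Pb(P\ge n+1)-\zeta\le\E[r(X)\ind{P\ge n}]\le\tfrac12\Pb(P\ge n)+4\zeta .
\]
Therefore $y_K\le\Pb(P\ge K)\le Ce^{-cK}$. For $n\le0.4K$, we have $\frac32\Pb(P=n)\le\Pb(P=n+1)$. Therefore $y_0\le\Pb(P\le K/10)+\zeta\le Ce^{-cK}$. Increasing $C_1$ absorbs the factor $C$.
\end{proof}

\subsection{Exponential Trips: Steady-State Analysis}

For exponential trips, $(X,Z)$ is a Markov chain. It behaves like an oscillator with position $X$, velocity $Z/\tau-1$ and weak friction. The noise feeds energy into it at a rate proportional to the density of the loads, so we need to know that this density is small. The following form of the standard entropy balance provides the bound.

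\begin{lemma}\label{lem:entropy}
Let $\pi$ be a stationary law of a Markov chain with rates $q$ on a countable set. Suppose that $q_{\rm in}(\xi)=\sum_{\xi'}q(\xi',\xi)$ and $q_{\rm out}(\xi)=\sum_{\xi'}q(\xi,\xi')$ are $\pi$-integrable. Then
\[
\sum_{\xi,\xi'}q(\xi,\xi')\Big(\sqrt{\pi(\xi)}-\sqrt{\pi(\xi')}\Big)^2\le\E_\pi[q_{\rm in}-q_{\rm out}] .
\]
\end{lemma}

\begin{proof}
Put $f=\pi(\xi)q(\xi,\xi')$ and $f'=\pi(\xi')q(\xi,\xi')$. Stationarity gives $\sum f\,(\phi(\xi')-\phi(\xi))=0$ for $\phi=\max(\log\pi,-M)$. Let $M\to\infty$. The positive and negative parts converge monotonically, and the former have sum at most $\sum f'<\infty$. Hence $\sum f\log(f/f')=0$. It remains to sum the inequality $(\sqrt f-\sqrt{f'})^2\le f\log(f/f')-f+f'$.
\end{proof}

\begin{theorem}\label{th:exp}
Let the trip times be exponential and $s=K/2+\tau$.
\begin{itemize}
\item[(i)] If $K\ge C\sqrt{\tau\log\tau}$, there is an equilibrium with
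\[
p\le\exp\big(-c\min(K,K^2/\tau)\big).
\]
\item[(ii)] If $K\le c\sqrt\tau$, every equilibrium has $p\ge c/K^2$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the density of the loads.} At the state $(k,z)$,
\begin{align*}
q_{\rm in}&=r(k)\ind{z>0}+\frac{z+1}\tau\big(\ind{k>0}+\ind{k=K}\big)+\ind{k<K},\\
q_{\rm out}&=r(k)+\frac z\tau+\ind{k>0}.
\end{align*}
At equilibrium $\beta=\E[Z\ind{X=K}]/\tau$, so $\E[q_{\rm in}-q_{\rm out}]\le2/\tau+\eps$. Keep in Lemma~\ref{lem:entropy} only the transitions caused by users, which have rate one. By the Cauchy--Schwarz inequality, $\sum_{k\ge1}|y_k-y_{k-1}|\le2\sqrt{2/\tau+\eps}$. As $y_0\le\sqrt\eps$,
\begin{equation}\label{eq:density}
\max_ky_k\le3\sqrt{2/\tau+\eps}.
\end{equation}
The left side is at least $1/(K+1)$. With \eqref{eq:apriori}, this proves (ii).

In Steps 2 and 3 we show that, for $C\sqrt\tau\le K\le C_1\tau$, every equilibrium satisfies the implication
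\begin{equation}\label{eq:gap}
\eps\le1/\tau\quad\Longrightarrow\quad p\le\exp(-cK^2/\tau).
\end{equation}

\emph{Step 2: the width of the distribution.} Assume $\eps\le1/\tau$ and set $u(-1)=u(0)$. By \eqref{eq:density}, $0\le u(k)-u(k-1)\le C/\sqrt\tau$. Define $V$ on $\{-1,\dots,K+1\}$ by $V(k+1)-V(k)=u(k)$ and $\min_{0\le k\le K}V(k)=0$. Put $v=Z/\tau-1$ and $Q=x+\tau v$.

Let $L$ be the generator, and $L_0$ the same operator when $X$ is allowed to jump to $-1$ and $K+1$. Thus
\begin{align*}
LF=L_0F&+\ind{X=0}\big(F(0,Z)-F(-1,Z)\big)\\
&-\ind{X=K}\frac Z\tau\big(F(K+1,Z-1)-F(K,Z-1)\big).
\end{align*}
With $u=u(X)$ and $r=r(X)$, a direct computation gives
\begin{equation}\label{eq:L0}
\begin{aligned}
L_0V&=uv+u(X)-u(X-1),\\
L_0\frac{Q^2}{2\tau}&=-\frac{ux}\tau-uv+\frac{r+1}{2\tau},\\
L_0\frac{\tau v^2}2&=-v^2-uv+\frac{r+1+v}{2\tau}.
\end{aligned}
\end{equation}
For $F=Q^2/(2\tau)$, the boundary difference is at most $v$ at $X=0$ and at least $v$ at $X=K$. For $F=V$, the two differences are $u(0)$ and $u(K)$. All the functions used below grow polynomially in $Z$, so $\E LF=0$.

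Take $F=V+Q^2/(2\tau)$. The two boundary terms have means at most $\E[Z\ind{X=0}]/\tau=y_1$ and $4\beta$. Hence $\E[ux]\le C\sqrt\tau$. By \eqref{eq:ux}, $\Delta\le C\sqrt\tau$, and so $\E|x|\le\Delta+1\le C\sqrt\tau$. The condition $C\sqrt\tau\le C_1\tau$ makes $\tau$ large and $\eps$ small. By Markov's inequality, $u\sgn x\ge3/4$ whenever $|x|$ exceeds a constant multiple of $\sqrt\tau$. In particular $u(0)\le-3/4$, $u(K)\ge3/4$, and
\begin{equation}\label{eq:shape}
ux\ge\tfrac34|x|-C\sqrt\tau,\qquad\tfrac34|x|-C\sqrt\tau\le V\le3|x|+C\sqrt\tau .
\end{equation}

\emph{Step 3: the tail.} Consider the energy
\[
H=2V+\frac{Q^2}{2\tau}+\frac{\tau v^2}2 .
\]
The terms $uv$ of \eqref{eq:L0} cancel in $L_0H$. The boundary term at $0$ is at most $2u(0)+v\le v^2/4$. The one at $K$ is nonpositive, since $2u(K)+v\ge0$. As $|x|\le C_1\tau$, we have $H\le C(|x|+\tau v^2+\sqrt\tau)$. By \eqref{eq:shape}, for some $c_0>0$,
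\[
LH\le-\frac{|x|+\tau v^2}{2\tau}+\frac C{\sqrt\tau}\le-\frac{c_0H}\tau+\frac C{\sqrt\tau}.
\]

Let $h=K/2$ and $\theta=\gamma K/\tau$, where $\gamma\le1/C_1$ is a small constant. Let $f$ have derivative $f'(t)=e^{\theta\min(t,h)}$. If $|v|$ exceeds a large constant, then $H>h$ before and after any jump, and $f$ is linear there. Otherwise the jump rates and the jumps of $H$ are bounded. In both cases
\[
Lf(H)\le f'(H)\,(LH+C\theta)\le-\frac{c_0}\tau f'(H)\,(H-h/2),
\]
where the last inequality holds for $\gamma$ small and $K/\sqrt\tau$ large. Thus $\E[f'(H)(H-h/2)]\le0$, which gives $e^{\theta h}\Pb(H\ge h)\le e^{\theta h/2}$. By \eqref{eq:shape}, $H\ge h$ when $X\in\{0,K\}$. This proves \eqref{eq:gap}.

\emph{Step 4: continuation in the trip time.} If $K\ge C_1\tau$, then (i) follows from Theorem~\ref{th:large}. Otherwise keep $K$ fixed, let the mean trip time $\tau'$ vary in $[K/C_1,\tau]$, and take $s=K/2+\tau'$ and $\bar\beta=K+1$.

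Browder's theorem \cite{Bro} states that, for a continuous family of self-maps of a compact convex subset of $\mathbb R^d$ indexed by a compact interval, some connected set of pairs (parameter, fixed point) projects onto the whole interval. Apply it to the maps $\Psi$ of Section~\ref{sec:mf}, and consider the continuous function $\tau'\eps$ on this set. At $\tau'=K/C_1$, it is at most $1/2$ by Theorem~\ref{th:large} and \eqref{eq:apriori}. Whenever it is at most one, \eqref{eq:gap} gives $\tau'\eps\le4\tau'e^{-cK^2/\tau'}\le1/2$, because $K\ge C\sqrt{\tau'\log\tau'}$. By connectedness it is at most $1/2$ everywhere. At $\tau'=\tau$, \eqref{eq:gap} gives (i).
\end{proof}

\section{Trips with a Fixed Part}
\label{sec:fixed}

\subsection{The Model and Its Steady-State Analysis}

A real trip cannot be arbitrarily short. We now take $S=a+S'$, where $a>0$ is a constant and $S'$ is the absorption time of a Markov chain with $n$ transient states, called phases. The case $n=0$ gives constant trips. Since phase-type laws are weakly dense, so are these laws among those of mean one.

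\begin{theorem}\label{th:fixed}
Let $S=a+S'$ as above, $0<\eta<1$ and $\kappa=\eta/(3n+6)$. There is $\tau_0=\tau_0(G,\eta)$ such that, for $\tau\ge\tau_0$, $K\le\tau^{1-\eta}$ and any fleet size, every equilibrium satisfies
\[
p\ge\tau^{-1/2+\kappa}.
\]
\end{theorem}

The idea is to cut the trajectory into windows of length $a\tau$ and to run them side by side. Once their initial states are prescribed, each window drives the next one monotonically and there is no feedback. Such a cascade amplifies the noise of its first window. There are only polynomially many initial states, so a union bound brings us back to the true process.

\begin{proof}
Suppose that $p<\tau^{-1/2+\kappa}$. Constants may depend on $G$ and $\eta$, and $o(1)$ refers to $\tau\to\infty$. By \eqref{eq:beta}, $\eps\le4p$, $\alpha\ge1/2$ and $r\le3$ for large $\tau$. Set
\[
m=\lceil1/\kappa\rceil,\qquad h=\tau^{1-3\kappa}.
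\]

\emph{Step 1: regular loads.} Call $k$ \emph{regular} if $|w(l)-w(k)|\ge\tau^{-\kappa}|l-k|/K$ for all $l$. For $l\ne k$, $|w(l)-w(k)|$ is at least the $y$-mass of the closed interval between $k$ and $l$. So each irregular $k$ lies in an integer interval $I$ with $y(I)\le\tau^{-\kappa}|I|/K$. A minimal cover by such intervals contains each point at most twice. Hence
\begin{equation}\label{eq:regular}
\Pb(X\text{ is irregular})\le4\tau^{-\kappa}.
\end{equation}

\emph{Step 2: cascades.} Each rider travels for the time $a\tau$ and then enters the phases. For $0\le j\le m$, call \emph{level} $j$ the process $X^j(t)=X(ja\tau+t)$, $0\le t\le a\tau$, together with the numbers of riders in each phase. For $j\ge1$, a candidate $((j-1)a\tau+t,\theta)$ enters the phases of level $j$ at time $t$ if $\theta\le r(X^{j-1}(t-))$. The initial state and the entry times of level $0$ are fixed by the past before time zero.

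By the Markov property of the phases, the levels can be generated from independent inputs. The inputs of a level are its users, its candidates, a phase trajectory for each entering rider, and, for each phase, an infinite list of trajectories for the riders initially present.

Let $\xi$ be any list of initial states for the levels $1,\dots,m$. The \emph{cascade} $\xi$ is obtained by running the levels with these same inputs from the states $\xi$. The true process coincides with the cascade that corresponds to its own initial states. With probability $1-o(1)$, these contain at most $\tau^2$ riders each, and so they belong to a deterministic set $\Xi$ of at most $\tau^C$ lists.

Cut $[0,a\tau]$ into $q\ge c\tau^{3\kappa}$ blocks of length $(2m+1)h$, and ignore the remainder. A block is \emph{good} if, at every level, it contains at most $\sqrt h/16$ failures and the load is irregular for a time at most $h/2$. In the true process, the mean number of failures at one level in one block is $(2m+1)h\eps=o(\sqrt h)$. With \eqref{eq:regular} and Markov's inequality, each block is good with probability $1-o(1)$. Consequently,
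\begin{equation}\label{eq:mostgood}
\Pb(\text{the true process has at least $0.9q$ good blocks})=1-o(1).
\end{equation}

\emph{Step 3: amplification.} We claim that in every cascade, given all the inputs before a block, this block is good with probability at most $3/4$.

Move the start of the block to time $0$. Run a second copy $\tilde X$ of the cascade from the same state with the same inputs, but add at level $0$ a Poisson process of users of rate $1/(2\sqrt h)$ on $[0,h]$. The relative entropy of the original inputs with respect to the modified ones is at most $1/8$. By Pinsker's inequality, the probabilities that the block is good in the two copies differ by at most $1/4$. It is therefore enough to prove that the event $\mathcal B$ that it is good in both has probability $o(1)$. The probability in the claim is then at most $5/8+o(1)$.

At level $0$ we have $\tilde X^0\le X^0$. If the copies are ordered at level $j$, their sets of riders at level $j+1$ are nested, because $r$ is monotone. They are then ordered at level $j+1$, in the opposite direction. Let $e_0(t)$ count the added users up to time $t$. For $j\ge1$, let $e_j(t)$ count the riders of level $j$ who are present in one copy only and have reached the station by time $t$. Each failure changes the difference of the loads by at most one. Hence, on $\mathcal B$,
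\begin{equation}\label{eq:diff}
|X^j(t)-\tilde X^j(t)|\ge e_j(t)-\sqrt h/8 .
\end{equation}

Put $a_j=\tau^{j\kappa}\sqrt h/4$. We show by induction that $e_j((2j+1)h)\ge a_j$ on $\mathcal B$, outside an event of probability $o(1)$. This holds for $j=0$, since $e_0(h)$ is Poisson with mean $2a_0$.

Assume it for some $j<m$. By \eqref{eq:diff}, the loads at level $j$ differ by at least $a_j/2$ throughout $[(2j+1)h,(2j+2)h]$. During at least half of this interval $X^j$ is regular, and then $|r(X^j)-r(\tilde X^j)|\ge\tau^{-\kappa}a_j/(4K)$. Consider the riders who enter level $j+1$ in one copy only and whose phases last at most $h$. They form a counting process with intensity $\vartheta\,|r(X^j)-r(\tilde X^j)|$, where $\vartheta=\Pb(\tau S'\le h)\ge c(h/\tau)^n$. Its compensator at time $(2j+2)h$ is therefore at least
\[
\frac{\vartheta\,\tau^{-\kappa}a_jh}{8K}\ge c\,\tau^{\eta-(3n+4)\kappa}a_j=c\,\tau^{2\kappa}a_j\ge2a_{j+1}.
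\]
This counting process is a unit Poisson process run on the clock of its compensator. So the probability that the compensator is at least $2a_{j+1}$ while the count is below $a_{j+1}$ is $o(1)$. All the riders counted reach the station by time $(2j+3)h$, which completes the induction.

For $j=m$, \eqref{eq:diff} would give a difference of at least $a_m/2>K$, which is impossible. Thus $\Pb(\mathcal B)=o(1)$, uniformly in the state at the start of the block. The claim follows.

\emph{Step 4: conclusion.} By the claim and Azuma's inequality, a given cascade has at least $0.9q$ good blocks with probability at most $e^{-cq}$. The probability that this occurs for some $\xi\in\Xi$ is at most $\tau^Ce^{-cq}=o(1)$. This contradicts \eqref{eq:mostgood}.
\end{proof}

\subsection{Impact on the Performance}

For $\sqrt\tau\le K\le\tau^{1-\eta}$, the bound exceeds the benchmark $2/(K+1)$ by a factor of at least $\tau^\kappa/2$. No choice of the fleet size repairs this.

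As an example, take $K=\lfloor\tau^{3/4}\rfloor$, $s=K/2+\tau$ and $\tau$ large. Without incentive, $p\sim2\tau^{-3/4}$. With the incentive and exponential trips, there is an equilibrium with $p\le e^{-c\sqrt\tau}$. If $S$ is $0.01$ plus an exponential variable of mean $0.99$, every equilibrium has $p\ge\tau^{-1/2}$. The exponential assumption is harmless for the basic model, but it can reverse the conclusion about the incentive.

\section{Constant Trips in the Finite System}
\label{sec:const}

\subsection{Comparing Two Stations at Times $0$ and $2\tau$}

For constant trips, the order of the threshold can be found exactly, and without a mean-field approximation. Let $\sigma=\sgn D(0)$ and
\[
B=\Delta+\E[\sigma D(2\tau)]=\E\big[\,|D(2\tau)|+\sigma D(2\tau)\big].
\]
This quantity is nonnegative. It is small only if two stations almost always appear in opposite orders at times $0$ and $2\tau$. This is a stochastic form of the symmetry $x(t+2\tau)=-x(t)$ of the periodic solutions of Kaplan and Yorke \cite{KY}. We will see that stationarity forces $B$ to be small, while the noise makes it large unless the loads are widely spread.

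For any numbers $Y_i$, the sums $\sum_{i<j}(W_i-W_j)(Y_i-Y_j)$ and $\sum_{i<j}\sgn(X_i-X_j)(Y_i-Y_j)$ both equal $N\sum_iW_iY_i$. So, if the pairs $(X_i(0),Y_i)$ are exchangeable and $Y_1$ is integrable,
\begin{equation}\label{eq:exch}
\E[(W_1-W_2)(0)\,(Y_1-Y_2)]=\frac2{N-1}\,\E\sum_iW_i(0)Y_i=\E[\sigma\,(Y_1-Y_2)].
\end{equation}
To treat an equilibrium in the same way, we take as many independent copies of the station as we wish, and set $W_i=w(X_i)$. The two outer terms of \eqref{eq:exch} are again equal when $Y_i$ is a fixed function of the $i$th copy.

Let $\mathcal F_t$ be the history up to time $t$, including the destinations and durations of the trips that have started.

\begin{lemma}\label{lem:noise}
There is $\delta>0$ with the following property. Let $1\le T\le\tau$, and let $n_i$ be the number of users at station $i$ in $(2\tau-T,2\tau]$. Suppose that, symmetrically in the stations,
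\[
X_i(2\tau)=m_i-(n_i-T)+F_i,
\]
where $m_i$ is $\mathcal F_{2\tau-T}$-measurable and $\E|F_i|\le\delta\sqrt T$. If $N\ge C(1+\Delta/\sqrt T)$, then
\[
B\ge\frac{cT}{\Delta+\sqrt T}.
\]
\end{lemma}

\begin{proof}
Write $\mathcal F=\mathcal F_{2\tau-T}$. The $n_i$ are independent Poisson variables, independent of $\mathcal F$. By the central limit theorem, there is $c_1\in(0,1)$ such that $\E(n_1-n_2-\sqrt T)_+\ge c_1\sqrt T$ for all $T\ge1$. Take $\delta=c_1/16$.

Let $\bar m$ be the average of the $m_i$. Then $\E|m_i-\bar m|\le\E|m_1-m_2|\le\Delta+4\sqrt T$. Call $i$ \emph{typical} if
\[
\E[\,|F_i|\mid\mathcal F]\le c_1\sqrt T/4\qquad\text{and}\qquad|m_i-\bar m|\le4(\Delta+4\sqrt T).
\]
This has probability at least $1/2$. Cover the allowed range of $m_i$ by $M\le C(1+\Delta/\sqrt T)$ cells of length $\sqrt T$. If $k$ stations are typical, at least $k^2/M-N$ ordered pairs of distinct typical stations share a cell. Hence, with probability at least $1/(4M)-1/N\ge1/(8M)$, stations $1$ and $2$ are typical and $|m_1-m_2|\le\sqrt T$.

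On this event, $\E[(\pm D(2\tau))_+\mid\mathcal F]\ge c_1\sqrt T/2$ for both signs. Since $\sigma$ is $\mathcal F$-measurable, $B\ge c_1\sqrt T/(16M)$.
\end{proof}

\subsection{Proportion of Problematic Stations}

\begin{theorem}\label{th:const}
Let every trip last exactly $\tau$, let $C\le K\le\tau/C$, and let the fleet size be arbitrary. In every stationary regime of the system with $N\ge\tau$ stations, and in every equilibrium,
\[
p\ge c\,\min\Big(\frac1{K^{2/3}},\frac\tau{K^2}\Big)>\frac2{K+1}.
\]
\end{theorem}

\begin{proof}
We treat the finite system first. Mark each user with her two sampled stations and with a list of stations for her possible redirections. Let $X^{j\to i}$ be the process obtained by adding, at time $0$, a guided trip from a nonempty station $j$ to station $i$.

\emph{Step 1: the effect of the capacity constraints.} On $[0,\tau)$, the same riders arrive in $X^{j\to i}$ and in $X$, so $X^{j\to i}\le X$. By the Mecke formula, guided riders are rejected at station $i$ at rate
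\[
\frac1N\sum_j\E\big[\ind{X_j(0)>0}(1-W_i(0))\ind{X_i^{j\to i}(\tau-)=K}\big]\le2\,\Pb(X_i=K).
\]
By stationarity and exchangeability, redirected riders dock at $i$ at this same rate. Let $J_i$ be the point process of the starting times of guided trips to $i$. Then
\begin{equation}\label{eq:dX}
dX_i(t)=J_i(dt-\tau)-U_i(dt)+\Lambda_i(dt),
\end{equation}
where $\Lambda_i$ accounts for lost users, rejected guided riders and docked redirected riders. Its total variation has mean at most $4p$ per unit of time. Write $J=J_1-J_2$ and $U=U_1-U_2$.

\emph{Step 2: an upper bound on $B$.} The process $D(t)D(t+\tau)$ is bounded and stationary. Hence
\[
\E\int_0^1D(t-)\,dD(t+\tau)+\E\int_0^1D(t+\tau)\,dD(t)=0 .
\]
Substitute \eqref{eq:dX}. The terms in $\Lambda_i$ are $O(Kp)$. The term $\int D(t-)\,U(dt+\tau)$ has mean zero. The term $\int D(t+\tau)\,U(dt)$ has mean $O(1)$ by the Mecke formula, because a user added at time $t$ changes $D(t+\tau)$ by at most two. After a shift of time in one term, we are left with
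\begin{equation}\label{eq:product}
\E\int_0^1D(t-)\,J(dt)+\E\int_0^1D(t+2\tau)\,J(dt)=O(1+Kp).
\end{equation}
The intensity of $J_i$ is $1-W_i$ times the proportion of nonempty stations. By \eqref{eq:exch}, the first term of \eqref{eq:product} is $-\Delta+O(Kp)$. For the second, the Mecke formula gives
\begin{equation}\label{eq:mecke}
\E\int_0^1D(t+2\tau)\,J_i(dt)=\frac1N\sum_j\E\big[\ind{X_j(0)>0}(1-W_i(0))\,D^{j\to i}(2\tau)\big].
\end{equation}

We compare $X^{j\to i}$ with $X$ through the process $X^{(j)}$ in which one bike of station $j$, if there is any, is deleted at time $0$. The process $X^{j\to i}$ has one more rider than $X^{(j)}$, who arrives at time $\tau$. The other trips that she influences end after $2\tau$. Hence $|D^{j\to i}(2\tau)-D^{(j)}(2\tau)|\le1$.

On $[0,\tau]$, the processes $X^{(j)}$ and $X$ differ only at station $j$, by at most one bike. They agree after the first failure that occurs in only one of them. So at most one trip started in $(0,\tau]$ exists in only one of them. The other trips have the same destinations, except possibly those of users who sampled $j$, whose mean number is at most $2\tau$. Adding one initial bike or one arriving rider to a station changes its later load by at most one, if its other inputs are fixed. Therefore
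\[
\E\sum_k|X_k^{(j)}(2\tau)-X_k(2\tau)|\le2+4\tau .
\]
By exchangeability, $\frac1N\sum_j\E|D^{(j)}(2\tau)-D(2\tau)|\le(4+8\tau)/N\le C$.

We may thus replace $D^{j\to i}$ by $D$ in \eqref{eq:mecke} at a cost $O(1)$, and then drop the indicator at a cost $O(Kp)$. By \eqref{eq:exch}, the second term of \eqref{eq:product} is $-\E[\sigma D(2\tau)]+O(1+Kp)$. This proves
\begin{equation}\label{eq:Bupper}
B\le C(1+Kp).
\end{equation}

For an equilibrium, split the trips into guided ones, of rate $\alpha(1-w(X))$, and redirected ones, of rate $\beta$. Guided riders are rejected at rate at most $2y_K$, as in \eqref{eq:beta}. Redirected riders dock at the same rate, because the total rejection rate is $\beta$. So \eqref{eq:dX} and \eqref{eq:product} hold. A trip added at time $0$ now removes no bike, and it changes $D(2\tau)$ by at most one. The Mecke formula for the candidates gives \eqref{eq:Bupper} again.

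\emph{Step 3: conclusion.} Let $M=\min(K^{1/3},\tau/K)$ and $T=KM$. Then $T\le\tau$ and $\sqrt T\le K^{2/3}$. If $4p\sqrt T>\delta$, then $p\ge cK^{-2/3}\ge cM/K$. Otherwise Lemma~\ref{lem:noise} applies with $F_i=\Lambda_i((2\tau-T,2\tau])$, since $\Delta\le K$ and $N\ge CK$. It gives $B\ge cM$. When $M$ is large enough, \eqref{eq:Bupper} yields $p\ge cM/K$ in this case too, and $cM>2$.
\end{proof}

Together with Theorem~\ref{th:large}, this locates the transition for constant trips and large $K$ at a value of $\tau/K$ of order one. With $s=K/2+\tau$, every equilibrium has the exponential gain when $\tau/K$ is small, and is worse than the benchmark when $\tau/K$ is large. This proves, for large capacities, the reversal seen in the simulations of \cite{FG}.

\section{Imbalance without Capacity Constraints}
\label{sec:free}

\subsection{The Free System and Its Steady-State Analysis}

The two exponents do not come from the capacity constraints or from the mean-field approximation. To see this, let the loads take values in $\mathbb Z$, so that no failure ever occurs, and normalize them by $\sum_i(X_i+Z_i)=0$. We call this the \emph{free system}. Its imbalance $\Delta$ measures the fluctuations that the stations would have to absorb.

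Let $P_i=X_i+Z_i$. The drift of $\sum_iP_i^2$ is $2(N-1)-2\sum_iW_iP_i$, and
\[
\sum_iW_iP_i\ge\frac1N\sum_{i<j}|X_i-X_j|-\sum_iZ_i .
\]
The riders form an $M/G/\infty$ queue, so the time averages of $\E|X_i|$ are bounded. The loads at the instants when this queue empties form an irreducible Markov chain, and the bound makes it positive recurrent. The free system thus has a unique stationary regime, and $\E|X_i|<\infty$. In this regime the mean drift is zero. By \eqref{eq:exch},
\begin{equation}\label{eq:position}
\E[\sigma\,(P_1-P_2)(0)]=2,\qquad\Delta=2-\E[\sigma\,(Z_1-Z_2)(0)]\le2+2\tau .
\end{equation}

\begin{theorem}\label{th:free}
Consider the free system with $\tau\ge C$. Constants may depend on $G$.
\begin{itemize}
\item[(i)] Let $G$ be phase-type, with a density $g$ such that
\begin{equation}\label{eq:pd}
\inf_{\omega\in\mathbb R}\,(1+\omega^2)\int_0^\infty g(t)\cos(\omega t)\,dt>0 .
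\end{equation}
Then $c\sqrt\tau\le\Delta\le C\sqrt\tau$ for every $N\ge2$.
\item[(ii)] Suppose that $S$ and $2-S$ have the same law, and that $S\ge a$ for some $a>0$. Then $c\tau\le\Delta\le2+2\tau$ for every $N\ge\tau$.
\end{itemize}
\end{theorem}

Condition \eqref{eq:pd} holds for the exponential law and for every finite mixture of exponential laws. Positivity conditions on the kernel are classical in the stability theory of deterministic delay equations; see Levin and Nohel \cite{LN}.

\begin{proof}
(i) Let $\mathbf Z_i$ list the numbers of riders heading to $i$ in each phase. With the loads, these vectors form a Markov chain, to which we apply Lemma~\ref{lem:entropy}. The transitions caused by users at a given station have total rate one out of each state. They have total rate at most one into each state, because the probabilities of the destinations depend on the loads only. Each type of phase transition or trip ending contributes at most $C/\tau$ to $q_{\rm in}-q_{\rm out}$. Hence $q_{\rm in}-q_{\rm out}\le CN/\tau$.

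By symmetry and the Cauchy--Schwarz inequality, the transitions caused by users at station $1$ satisfy $\sum q(\xi,\xi')|\pi(\xi)-\pi(\xi')|\le C/\sqrt\tau$. Consider those that leave $\{D=d\}$. For them, $\sum q\,\pi(\xi)=\Pb(D=d)$ and $\sum q\,\pi(\xi')\le\Pb(D=d-1)$. Therefore
\begin{equation}\label{eq:anti}
\sup_d\Pb(D=d)\le\sum_d\big(\Pb(D=d)-\Pb(D=d-1)\big)_+\le C/\sqrt\tau .
\end{equation}
This gives the lower bound on $\Delta$.

Write $g(t)=\mathbf f^{\top}e^{At}\mathbf b$, where $\mathbf b$ is the law of the initial phase, $\mathbf f$ is the vector of exit rates and $A$ is the transposed subgenerator. Let $\mathbf Y=\mathbf Z_1-\mathbf Z_2$. The difference $D$ increases at rate $1+\mathbf f^\top\mathbf Z_1/\tau$ and decreases at rate $1+\mathbf f^\top\mathbf Z_2/\tau$. The stationarity of $|D|$ gives
\begin{equation}\label{eq:tanaka}
-\E[\sigma\,\mathbf f^\top\mathbf Y]=2\,\E\big[(\tau+\mathbf f^\top\mathbf Z_1)\ind{D=0}\big]\le C\sqrt\tau .
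\end{equation}
The inequality uses \eqref{eq:anti} and $\E(Z_1-2\tau)_+\le\sqrt{2\tau}$, which follows from Poisson domination. For exponential trips, \eqref{eq:position} and \eqref{eq:tanaka} already prove (i).

In general, $\mathbf Y$ has drift $-(W_1-W_2)\mathbf b+A\mathbf Y/\tau$, bounded jumps and a bounded mean jump rate. For a fixed symmetric matrix $M$, the stationarity of $\mathbf Y^\top M\mathbf Y$ and \eqref{eq:exch} give
\begin{equation}\label{eq:quad}
-2\,\E[\sigma\,(M\mathbf b)^\top\mathbf Y]=-\tau^{-1}\E[\mathbf Y^\top(A^\top M+MA)\mathbf Y]+O(1).
\end{equation}
We use the Meyer--Kalman--Yakubovich lemma \cite[Section 3.5]{IS} in the following form. If the eigenvalues of $A$ have negative real parts and $\operatorname{Re}\mathbf f^\top(\mathrm i\omega-A)^{-1}\mathbf b\ge c/(1+\omega^2)$ for all real $\omega$, then there is a symmetric $M$ with $M\mathbf b=\mathbf f$ and $A^\top M+MA$ negative definite. The frequency condition is \eqref{eq:pd}.

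With this $M$, \eqref{eq:tanaka} and \eqref{eq:quad} give $\E|\mathbf Y|^2\le C\tau^{3/2}$. Now apply \eqref{eq:quad} to the matrix whose entries all equal one. It gives $-\E[\sigma(Z_1-Z_2)]\le C\sqrt\tau$, and \eqref{eq:position} concludes.

(ii) Count the trips to station $1$ positively and those to station $2$ negatively. Let $J^-$ be the count of the trips in progress at time $0$. Let $J^+$ be the count of those that start after $0$ and end by $2\tau$. Since $S\le2$,
\[
D(0)+D(2\tau)=2(P_1-P_2)(0)+J^+-J^--(U_1-U_2)((0,2\tau]).
\]
By \eqref{eq:position}, $B=4+\E[\sigma J^+]-\E[\sigma J^-]$.

Put $R(t)=\E[\sigma\,(W_1-W_2)(t)]$. By \eqref{eq:exch}, $R$ is the autocovariance of $W_1-W_2$, so it is even. From the intensities of the trips and the symmetry of $S$,
\[
\E[\sigma J^+]=-\int_0^{2\tau}\Pb(\tau S\le2\tau-t)R(t)\,dt=-\int_0^{2\tau}\Pb(\tau S>t)R(-t)\,dt .
\]
The stations sampled by the riders still on the road at time $0$ have not yet influenced the loads. Averaging over these samples gives $\E[\sigma J^-]=-\E[\sigma I]$, where
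\[
I=\frac1N\sum_{k:\,t_k\le0<t_k+\tau S_k}(W_1-W_2)(t_k-)
\]
and $(t_k,S_k)$ is the marked Poisson process of all the users, of rate $N$. The summand is predictable and bounded by two. So $I$ differs from $\int_0^{2\tau}\Pb(\tau S>t)(W_1-W_2)(-t)\,dt$ by a martingale term of variance at most $4\tau/N$. The two integrals cancel, and
\begin{equation}\label{eq:four}
|B-4|\le2\sqrt{\tau/N}.
\end{equation}

Apply Lemma~\ref{lem:noise}, with $F_i$ the number of trips to $i$ that start and end within $(2\tau-T,2\tau]$. For $T=a\tau/2$ there are none. The condition on $N$ holds because $\Delta\le2+2\tau$ and $N\ge\tau\ge C$. Thus $cT/(\Delta+\sqrt T)\le6$, and $\Delta\ge c\tau$.
\end{proof}

\subsection{Uniform Trip Times}

The uniform law on $[0,2]$, which is simulated in \cite{FG}, is symmetric but not bounded away from zero. The bound \eqref{eq:four} still holds, and $\E F_i\le T^2/(2\tau)$. Lemma~\ref{lem:noise} then applies with $T=c\tau^{2/3}$. It gives $\Delta\ge c\tau^{2/3}$ for $N\ge\tau\ge C$. So the square-root law fails for this distribution as well.

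\section{Conclusion and Future Work}
\label{sec:conclusion}

When the destination is chosen at departure, the mean trip time is not enough to size the stations. Table~\ref{tab:summary} collects the results. Exponential trips admit a good equilibrium with a capacity close to the square root of the number of bikes in circulation per station. For a dense class of other distributions, the capacity must be almost proportional to this number, and the incentive is harmful on nearly the whole range between the two.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Trip time & Capacity & Proportion $p$ & Holds for\\\hline
Any & $K\ge C\tau$ & $\le e^{-cK}$ & every equilibrium\\\hline
Exponential & $C\sqrt{\tau\log\tau}\le K\le\tau$ & $\le e^{-cK^2/\tau}$ & some equilibrium\\\hline
Fixed part plus & $K\le\tau^{1-\eta}$, & $\ge\tau^{-1/2+\kappa}$ & every equilibrium\\
phase-type & $\tau$ large & & \\\hline
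Constant & $C\le K\le\tau/C$ & $\ge c\min(K^{-2/3},\tau/K^2)$ & every equilibrium,\\
& & & and $N\ge\tau$\\\hline
\end{tabular}
\smallskip
\caption{The two-choice rule applied at departure. The upper bounds are for $s=K/2+\tau$, and the lower bounds for any fleet size. The benchmark without incentive is $2/(K+1)$.}
\label{tab:summary}
\end{table}

Several questions remain. We have not shown that the equilibrium of Theorem~\ref{th:exp} is unique, or that the finite system approaches it; for finite $N$, the square-root law is proved only in the free system. The lower bounds on $p$ establish that the incentive is harmful, but we do not claim that they have the right order. The exact order of the imbalance is open for the uniform law on $[0,2]$ and for the log-normal law. Finally, the constants are not explicit, so the theorems do not locate the transition for a particular capacity such as $K=30$.

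\end{document}
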